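# Gradient Information in Bayesian Optimization: Short Proofs and a Corrected Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cumulative regret of maximizing a Gaussian process sample on $[0,1]^d$ with $n$ noisy queries. Shekhar and Javidi (2021) showed that noisy gradients allow regret $\mathcal O(d(\log n)^2)$. We prove this guarantee from one contraction inequality and one chi-square tail bound, using batch sizes fixed in advance. The proof uses no posterior, stopping rule or martingale. It removes one assumption and, for a fixed problem, saves a factor $\log n$. The same inequality gives a short analysis of their adaptive algorithm. Their accompanying lower bound $\sigma\sqrt{2^dn/32}$ for optimization without gradients is false: we give a counterexample for every $d\ge16$. We replace it by a bound of order $\sigma d\sqrt n$, which is the exact order in the counterexample.

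## 1 Introduction

Let $f:\mathcal X=[0,1]^d\to\mathbb R$ be drawn from a Gaussian process $\mathcal{GP}(0,K)$. An agent chooses points $x_1,\dots,x_n$, each as a function of the earlier observations. A Zeroth-Order-Oracle (ZOO) answers with a noisy value of $f$. A First-Order-Oracle (FOO) also supplies a noisy gradient. With $x^*$ denoting the maximizer of $f$, the agent's cumulative regret is

$$\mathcal R_n=\sum_{t=1}^n\big(f(x^*)-f(x_t)\big).\tag{1}$$

Shekhar and Javidi (2021), cited below as [SJ], asked how much the gradient helps. Their main positive result, [SJ, Theorem 2], gives regret $\mathcal O(d(\log n)^2)$ with FOO access when $x^*$ is interior. Our aim is to prove it simply. Their other theorem, a lower bound for ZOO access, has to be corrected.

### 1.1 Overview of Results

- **With gradients (Sec. 4).** Theorem 3 gives the guarantee of [SJ, Theorem 2], with the same success probability and without their Assumption 4. Its algorithm uses deterministic batch sizes, so the gradient errors are independent Gaussians and a single chi-square variable controls the regret of the ascent phase.
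- **The original algorithm (Sec. 4).** Theorem 2 treats `AlgFOO`, the algorithm of [SJ]. We show that its $t$-th ascent query costs $\mathcal O((\log n)/t)$, so there is no need to split the queries or count the steps. Remark 4 explains a factor $d$ that is hidden in the original bound, and how to remove it.
- **Without gradients (Sec. 3).** Proposition 1 disproves [SJ, Theorem 1], and Theorem 1 gives a replacement. Sec. 4 does not depend on this section.

### 1.2 Background

**Optimization with noisy gradients.** We know of no other published proof of [SJ, Theorem 2]. The standard alternative would be stochastic gradient ascent with steps of order $1/t$, which has logarithmic expected regret on strongly concave functions (Hazan et al., 2007). Its high-probability analyses use martingale concentration (Rakhlin et al., 2012; Harvey et al., 2019), which our proof avoids.

The ingredients we use are classical. The contraction of a gradient step is textbook material (Polyak, 1987). Geometrically growing batches appear in Friedlander and Schmidt (2012) and Byrd et al. (2012), and the latter also use a Euclidean relative-error test. Locating the highest peak by resampling a grid follows the early epochs of Scarlett (2018).

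**Lower bounds.** Scarlett (2018) proved an $\Omega(\sigma\sqrt n)$ bound for $d=1$ by binary testing. That argument was extended to higher dimensions in [SJ, Proposition 1] and used by Zheng (2026). Our counterexample does not affect these results. Iwazaki (2025) raised the question of a lower bound that holds with high probability, and Theorem 1 is of that kind.

The closest work to Sec. 3 concerns linear bandits. Rusmevichientong and Tsitsiklis (2010) obtained order $d\sqrt n$ on the sphere by balancing exploration against posterior variance. We carry their idea over to the gradient of a stationary process. Our counterexample is a linear bandit on a product of circles, an action set used by Dani et al. (2008).

## 2 Preliminaries

### 2.1 Notations

We write $g=\nabla f$ and $\Delta(x)=f(x^*)-f(x)$. Unmarked norms are Euclidean for vectors and spectral for matrices. The closed ball is $B(x,r)$, and $D(x,z)=\min\{\|x-z\|,1\}$ is the truncated distance, which is a metric. The constants $\underline c_2,\bar c_2$ of [SJ] are called $\mu,L$ here, and $\kappa=L/\mu\ge1$. We use the tail bound $\mathbb P(|N(0,1)|>u)\le e^{-u^2/2}$.

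### 2.2 Definitions

**Definition 1 (Oracles).** At $x$, the ZOO returns $f(x)+\eta$, and the FOO returns $(f(x)+\eta,\ g(x)+\xi)$. All noise coordinates are independent $N(0,\sigma^2)$ variables with $\sigma>0$, independent of $f$.

An adaptively collected history has the same likelihood as it would have if its query points had been fixed in advance. The posterior of $f$ is therefore the usual Gaussian posterior for those points.

### 2.3 Assumptions

The assumptions are those of [SJ]. As in their Claim 1, sample paths are taken to be $C^2$.

**Assumption 1.** The kernel $K$ is stationary and $K(0)\le1$.

**Assumption 2.** With probability at least $1-\delta_0$, the following hold. The maximizer $x^*$ is unique, and every other local maximum of $f$ on $\mathcal X$ is lower by at least $\epsilon_0>0$. Throughout $\mathcal X$, we have $|f|\le c_0$, $\|g\|\le\bar c_1$ and $\|\nabla^2f\|\le L$.

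**Assumption 3.** For some $\rho_0\in(0,1/2)$, the ball $B=B(x^*,\rho_0)$ lies in $\mathcal X$ with probability at least $1-\delta_1$.

**Definition 2 (Event $\Omega_0$).** This is the event, of probability at least $1-\delta_0-\delta_1>0$, on which these properties hold and

$$\mu I\preceq-\nabla^2f\preceq LI\quad\text{on }B.\tag{2}$$

**Remark 1.** Condition (2) defines the constant $\mu>0$, which `AlgFOO` takes as an input. It does not restrict the kernel. Appendix B proves that it holds once $\mu$ and $\rho_0$ are small enough, outside an event of arbitrarily small probability. We count that event in $\delta_0$, as [SJ] do implicitly.

Put $\gamma=\min\{\epsilon_0,\mu\rho_0^2/2\}$ and $M=\max\{\bar c_1,L\}$.

**Claim 1.** *On $\Omega_0$, every $x\in\mathcal X$ satisfies*

$$\gamma D(x,x^*)^2\le\Delta(x)\le\tfrac L2\|x-x^*\|^2,\qquad\|g(x)\|\le M\,D(x,x^*).\tag{3}$$

*Proof.* The two upper bounds follow from $g(x^*)=0$ and Assumption 2. On $B$, (2) gives $\Delta(x)\ge\frac\mu2\|x-x^*\|^2$. The maximum of $f$ over $\{x\in\mathcal X:\|x-x^*\|\ge\rho_0\}$ is attained on the boundary of $B$ or at another local maximum. Hence $\Delta\ge\gamma$ on that set. □

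## 3 Lower Bound on Regret with ZOO

Under Assumptions 1–3, [SJ, Theorem 1] asserts that every ZOO strategy has $\mathbb E[\mathcal R_n]\ge\sigma\sqrt{2^dn/32}$ for large $n$. The next result contradicts this.

**Proposition 1.** *The kernel $K(x)=\frac1d\sum_{i=1}^d\cos(2\pi x_i)$ satisfies Assumptions 1–3, with $\mathbb P(\Omega_0)$ as close to one as desired. For all large $n$, some ZOO strategy has*

$$\mathbb E[\mathcal R_n]\le\sqrt{2\pi}\,\sigma d\sqrt n+\sqrt{\pi d/2}.\tag{4}$$

The ratio of (4) to the asserted lower bound tends to $8\sqrt\pi\,d\,2^{-d/2}$. For $d\ge16$ this is at most $\sqrt\pi/2<0.9$. The assertion therefore fails. It also fails conditionally on $\Omega_0$ when $\mathbb P(\Omega_0)\ge0.9$.

**Remark 2.** The faulty step is the reduction to a multi-armed bandit in [SJ, (11)]. The induced arm-pulling rule needs the observations $f(x_t)+\eta_t$, whose mean can vary with the hidden shift at every $x_t$. The mean of a bandit arm reveals only whether that arm is the best one. The rule cannot be run on bandit feedback, so bandit lower bounds do not apply to it.

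For the replacement, let $\Lambda=\operatorname{Cov}(g(x))$. This matrix does not depend on $x$ and is positive definite (Appendix B). Put

$$\underline\lambda=\lambda_{\min}(\Lambda),\qquad\bar\lambda=\max\{1,\lambda_{\max}(\Lambda)\},\qquad c=\frac{\gamma}{2M}\sqrt{\frac{\underline\lambda}{e\bar\lambda}}.$$

**Theorem 1.** *Under Assumptions 1–3, for every ZOO strategy, every $n\ge1$ and every $\theta\in(0,1)$,*

$$\mathbb P\Big(\Omega_0\cap\big\{\mathcal R_n<c\,\theta\,\sigma d\sqrt n-\gamma\sigma^2d\big\}\Big)\le\theta^d.$$

*In particular, taking $\theta=\mathbb P(\Omega_0)/2$,*

$$\mathbb E[\mathcal R_n\mid\Omega_0]\ge\tfrac14c\,\mathbb P(\Omega_0)\,\sigma d\sqrt n-\gamma\sigma^2d.\tag{5}$$

*Proof outline.* Small regret forces the queries to cluster around a point where the gradient is small. Clustered function values leave the gradient at that point uncertain, and a Gaussian vector with large variance is rarely small.

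The constant $c$ depends on the kernel, so it can vary with $d$ along a family of kernels. For the cosine family, the dependence on $d$ is determined exactly.

**Corollary 1.** *For the kernel of Proposition 1 and all large $n$, the optimal expected ZOO regret is within absolute constant factors of $\sigma d\sqrt n$.*

Complete proofs of these three results are in Appendix A.

## 4 Upper Bound on Regret with FOO

### 4.1 Algorithms with FOO access

Both algorithms first find a point $z_0\in B$ and then perform gradient ascent, querying each iterate repeatedly. `AlgFOO` obtains $z_0$ from a subroutine whose existence [SJ] assume.

**Assumption 4 (for `AlgFOO` only).** There is a ZOO algorithm $\mathcal A_0$ with the following properties on an event $\Omega_1$ of probability at least $1-1/n$. At each time $t\le n$, its regret is at most $C_0\sqrt{t\log n}$, and it returns a nonempty set $S_t\subset B(x^*,r_t)$. As in [SJ], $t_0=\min\{t:r_t<\rho_0/2\}$ is a finite constant.

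**Algorithm 1 (`AlgFOO`).** Fix a step size $s\in(0,1/L]$ and a norm index $p\in\{2,\infty\}$. Set

$$b=8\kappa\sqrt d,\qquad\beta^2=2\log\frac{6n^3}{(d+1)\pi^2},\qquad w_\tau=\frac{\beta\sigma}{\sqrt\tau}.$$

1. Run $\mathcal A_0$ for $t_0$ rounds and choose $z_0\in S_{t_0}$.
2. For $k=0,1,\dots$, query $z_k$ repeatedly. After the $\tau$-th repetition, compute the posterior mean $\hat g$ of $g(z_k)$. As soon as $\|\hat g\|_p>(2b+1)w_\tau$, move to $z_{k+1}=z_k+s\hat g$.

**Remark 3.** The test in [SJ] is the case $p=\infty$. We correct two misprints. Their parameter $\alpha$ in $b=2\sqrt d/\alpha$ is $\mu/(4L)$, as in their Lemma 2. Their step size is $\mu/(16L^2)$, since a square is lost in the last line of their Appendix B.3. Their pseudo-code may also leave the first phase earlier, once $\operatorname{diam}S_t\le\rho_0$. When $x^*\in S_t$ this still gives $z_0\in B$, and the proof below is unchanged.

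**Algorithm 2 (Fixed schedule).** Set $\varepsilon=\gamma\rho_0^2/12$ and $a=1+1/\kappa$. Let $G\subset\mathcal X$ be a finite $(\varepsilon/\bar c_1)$-net.

1. Query each point of $G$ exactly $m=\lceil2\sigma^2\varepsilon^{-2}\log(n|G|)\rceil$ times. Let $z_0$ be the point with the largest average value, and let $\Pi$ be the projection onto $\mathcal X\cap B(z_0,\rho_0/2)$.
2. For $k=0,1,\dots$, query $z_k$ exactly $m_k=\lceil a^k\rceil$ times. Let $\hat g_k$ be the average observed gradient, and set $z_{k+1}=\Pi(z_k+\hat g_k/L)$.

Both algorithms stop after $n$ queries.

### 4.2 Regret Bounds

**Theorem 2 (`AlgFOO`).** *Suppose Assumptions 1–4 hold and $n\ge\max\{e^{t_0},e^{C_0},2d(d+1)\}$. With probability at least $1-\delta_0-\delta_1-2/n$, Algorithm 1 satisfies*

$$\mathcal R_n=\mathcal O\big(d(\log n)^2\big)\ \text{ if }p=2,\qquad\mathcal R_n=\mathcal O\big(b^2d(\log n)^2\big)\ \text{ if }p=\infty.$$

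*The hidden constants depend only on $\mu,L,\sigma$ and $s$.*

**Remark 4.** The bound in [SJ] is reached by absorbing the factor $(b+2)^2$ of their equation (15) into the $\mathcal O(\cdot)$. Under that convention, the case $p=\infty$ is exactly their theorem. However, $b^2=64\kappa^2d$. If the constant must be free of $d$, then their proof and ours both give $d^2(\log n)^2$ for the printed test, and we claim no more for it. The linear dependence holds for $p=2$ and for Algorithm 2.

**Theorem 3 (Fixed schedule).** *Suppose Assumptions 1–3 hold and $n\ge2$. With probability at least $1-\delta_0-\delta_1-2/n$, Algorithm 2 satisfies*

$$\mathcal R_n\le C_1\log n+\kappa^2L+\frac{16\kappa^3\sigma^2}{\mu}\,d\log n,$$

*where $C_1$ does not depend on $n$. In particular, for $n\ge e^{C_1}$ we have $\mathcal R_n=\mathcal O(d(\log n)^2)$, with a hidden constant depending only on $\mu,L$ and $\sigma$.*

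The constant $C_1$ is the cost of the global search and can be exponential or worse in $d$. It enters the threshold on $n$ just as $t_0$ does in [SJ].

### 4.3 Proofs of Theorems 2 and 3

Both proofs rest on the following inequality. Throughout, $v_k=\|z_k-x^*\|$.

**Lemma 1.** *On $\Omega_0$, for $z\in B$, $0<s\le1/L$ and $\zeta\in\mathbb R^d$,*

$$\|z+s(g(z)+\zeta)-x^*\|^2\le(1-s\mu)\|z-x^*\|^2+\frac s\mu\|\zeta\|^2.$$

*Proof.* We have $g(z)=-H(z-x^*)$, where $H$ is the average of $-\nabla^2f$ over the segment from $x^*$ to $z$. By (2), $\|I-sH\|\le1-s\mu$. The norm on the left is therefore at most

$$(1-s\mu)\|z-x^*\|+s\mu\cdot\|\zeta\|/\mu.$$

This is a convex combination, so the result follows from convexity of the square. □

**Proof of Theorem 3.** Fix a sample path in $\Omega_0$, so that only the noise is random.

*First phase.* With probability at least $1-|G|e^{-m\varepsilon^2/(2\sigma^2)}\ge1-1/n$, every grid average is within $\varepsilon$ of its mean. Some grid point has gap at most $\varepsilon$, so $\Delta(z_0)\le3\varepsilon=\gamma\rho_0^2/4$. By (3), $v_0\le\rho_0/2$. Thus $\Pi$ projects onto a convex subset of $B$ that contains $x^*$, and it does not increase distances to $x^*$. This phase costs at most $2c_0m|G|\le C_1\log n$, even if it exhausts the budget.

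*Second phase.* The batch sizes are deterministic, so $\hat g_k=g(z_k)+\sigma Z_k/\sqrt{m_k}$ with independent $Z_k\sim N(0,I_d)$. Put $U_k=a^kv_k^2$. Apply Lemma 1 with $s=1/L$ and multiply by $a^{k+1}\le2m_k$:

$$U_{k+1}\le(1-\kappa^{-2})U_k+\frac{2\sigma^2}{L\mu}\|Z_k\|^2.\tag{6}$$

Let $T=\lceil\kappa\log_2n\rceil$. Since $a^\kappa\ge2$, we have $m_T\ge n$. Running batches $0,\dots,T$ in full can therefore only increase the regret. Sum (6) over $k<T$, rearrange, and use $U_0\le1$:

$$\sum_{k=0}^TU_k\le\kappa^2\Big(1+\frac{2\sigma^2}{L\mu}Q\Big),\qquad Q=\sum_{k<T}\|Z_k\|^2\sim\chi^2_{dT}.$$

By (3), batch $k$ costs at most $\frac L2m_kv_k^2\le LU_k$. The whole phase thus costs at most $\kappa^2L+2\kappa^2\sigma^2Q/\mu$.

Finally, $\mathbb E\,e^{Q/4}=2^{dT/2}$. By Markov's inequality, with probability at least $1-1/n$,

$$Q\le2dT\log2+4\log n\le8\kappa d\log n.\qquad\square$$

**Proof of Theorem 2.** In the second phase, write $\zeta=\hat g-g(z_k)$ for the error after $\tau$ repetitions. Given the history, each coordinate of $\zeta$ is a centered Gaussian. Its variance is at most $\sigma^2/\tau$, because for fixed query points the posterior mean has no larger mean squared error than the average of those $\tau$ observations.

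Let $\Omega_2$ be the event that $\|\zeta\|_\infty\le w_\tau$ after every query of this phase. A union bound gives $\mathbb P(\Omega_2^c)\le nde^{-\beta^2/2}\le1/n$. We work on $\Omega_0\cap\Omega_1\cap\Omega_2$, where

$$\|\zeta\|_p\le\|\zeta\|\le\sqrt d\,w_\tau=bw_\tau/(8\kappa).$$

The first phase costs at most $C_0\sqrt{t_0\log n}\le(\log n)^2$ and gives $z_0\in B$. For $z_k\in B$, (2) gives $\mu v_k\le\|g(z_k)\|\le Lv_k$.

*When the test succeeds,* $Lv_k\ge\|\hat g\|_p-\|\zeta\|_p\ge bw_\tau\ge8\kappa\|\zeta\|$. So $\|\zeta\|\le\mu v_k/8$, and Lemma 1 gives

$$v_{k+1}^2\le(1-s\mu/2)\,v_k^2.\tag{7}$$

In particular, all iterates stay in $B$.

*When the test fails,* $\|g(z_k)\|_p\le3bw_\tau$. Hence $\mu v_k\le3\sqrt{d_p}\,bw_\tau$, where $d_2=1$ and $d_\infty=d$. Let $\tau_k$ be the number of queries at $z_k$, counting an unfinished last batch as well. Either $\tau_k=1$ or the test failed at $\tau=\tau_k-1$. Since $v_k\le1$, in both cases

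$$\tau_kv_k^2\le A:=1+9d_pb^2\beta^2\sigma^2/\mu^2.\tag{8}$$

Suppose the $t$-th query of this phase is made at $z_k$. Then $t\le\sum_{j\le k}\tau_j$, so (7) and (8) give

$$t\,v_k^2\le\sum_{j\le k}\tau_jv_j^2\,(1-s\mu/2)^{k-j}\le\frac{2A}{s\mu}.$$

By (3), that query costs at most $\kappa A/(st)$. Summing over $t$ gives at most $\kappa A(1+\log n)/s$. Both bounds now follow from $\beta^2\le6\log n$ and $b^2=64\kappa^2d$. □

## 5 Conclusion and Future Work

When the maximizer is interior, the regret for a fixed kernel is $\mathcal O(\log n)$ with gradients and $\Omega(\sqrt n)$ without them. The separation in the budget found by [SJ] therefore stands, while an exponential separation in the dimension does not follow from their assumptions. We leave open whether the sup-norm test really costs an extra factor $d$, and what the best constant in Theorem 1 is for the squared exponential and Matérn kernels.

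## A Proofs for Section 3

### A.1 Proof of Proposition 1

Let $u(y)=(\cos2\pi y,\sin2\pi y)^\top$, and let $W_1,\dots,W_d$ be independent $N(0,I_2/d)$ vectors. The process with the given kernel is

$$f(x)=\sum_i\langle W_i,u(x_i)\rangle=\sum_i\|W_i\|\cos\big(2\pi(x_i-\phi_i)\big),$$

with phases $\phi_i$ uniform on $(0,1)$. Almost surely, $x^*=(\phi_i)_i$ is the unique maximizer, it is interior, and the Hessian there is negative definite. Every local maximum has $x_i\in\{0,\phi_i,1\}$ for all $i$, so there are finitely many of them. Thus almost every path meets the conditions of $\Omega_0$ for some constants, and fixed constants work with probability arbitrarily close to one.

Let $m=\lceil\sigma\sqrt{dn}\rceil$, with $n$ so large that $2d<m\le n$. In round $t\le m$, query the point whose $i$-th coordinate is $it/m\bmod1$, and observe $y_t$. Orthogonality of the discrete Fourier basis gives

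$$\sum_{t=1}^mu(it/m)\,u(jt/m)^\top=\tfrac m2\,\mathbf 1_{\{i=j\}}\,I_2.$$

Hence $\hat W_i=\frac2m\sum_{t\le m}y_t\,u(it/m)$ equals $W_i$ plus independent $N(0,2\sigma^2I_2/m)$ noise. In all remaining rounds, query a point $\hat x$ with $u(\hat x_i)=\hat W_i/\|\hat W_i\|$ for every $i$.

Put $F=\mathbb Ef(x^*)=\sum_i\mathbb E\|W_i\|=\sqrt{\pi d/2}$ and $r=(1+2d\sigma^2/m)^{-1/2}$. Then $\mathbb E[W_i\mid\hat W_i]=r^2\hat W_i$, and $r\hat W_i$ has the law of $W_i$. Therefore

$$\mathbb Ef(\hat x)=\sum_ir^2\,\mathbb E\|\hat W_i\|=rF.$$

Each of the first $m$ queries has expected value zero, and $1-r\le d\sigma^2/m$. It follows that

$$\mathbb E[\mathcal R_n]\le F\,(m+nd\sigma^2/m)\le F\,(2\sigma\sqrt{dn}+1),$$

which is (4). □

### A.2 Proof of Theorem 1

Let $V(x)=\sum_tD(x_t,x)^2$, and let $\hat x$ be its lexicographically first minimizer on $\mathcal X$. This point is determined by the history. Put $Z=\Lambda^{-1/2}g(\hat x)$.

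*Small regret makes $V(\hat x)$ and $Z$ small.* On $\Omega_0$, (3) gives $V(\hat x)\le V(x^*)\le\mathcal R_n/\gamma$. The triangle inequality gives $nD(\hat x,x^*)^2\le2V(\hat x)+2V(x^*)$. Using (3) again,

$$V(\hat x)\le\frac{\mathcal R_n}\gamma,\qquad\|Z\|^2\le\frac{4M^2\mathcal R_n}{\underline\lambda\gamma n}.\tag{9}$$

*Clustered queries reveal little about $Z$.* To compute the posterior of $Z$, we may treat $x_1,\dots,x_n$ and $\hat x$ as fixed (Sec. 2.2). The prior of $Z$ is then $N(0,I_d)$. With $\psi_t=\operatorname{Cov}(Z,f(x_t))$, we can write $f(x_t)=\langle\psi_t,Z\rangle+h_t$, where the Gaussian vector $h$ is independent of $Z$. Let $\Psi$ have rows $\psi_t^\top$. The posterior precision of $Z$ is

$$J=I+\Psi^\top(\operatorname{Cov}h+\sigma^2I)^{-1}\Psi\preceq I+\sigma^{-2}\Psi^\top\Psi.$$

Bessel's inequality gives $\|\psi_t\|^2\le\operatorname{Var}f(x_t)\le1$. Since $\operatorname{Var}f(x)$ is constant, $Z$ is uncorrelated with $f(\hat x)$. So Bessel's inequality also gives

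$$\|\psi_t\|^2\le\operatorname{Var}\big(f(x_t)-f(\hat x)\big)\le\bar\lambda\|x_t-\hat x\|^2,$$

where the last step integrates $g$ along the segment. Consequently,

$$\operatorname{tr}J\le d+\bar\lambda V(\hat x)/\sigma^2.\tag{10}$$

*An uncertain Gaussian vector is rarely small.* By the AM–GM inequality, the posterior density of $Z$ is at most

$$(2\pi)^{-d/2}\sqrt{\det J}\le\big(\operatorname{tr}J/(2\pi d)\big)^{d/2}.$$

A ball of radius $r$ has volume at most $(2\pi er^2/d)^{d/2}$, because $\Gamma(y+1)\ge(y/e)^y$. Take $r^2=\theta^2d^2/(e\operatorname{tr}J)$, multiply the two bounds, and average over histories:

$$\mathbb P\big(\operatorname{tr}J\cdot\|Z\|^2<\theta^2d^2/e\big)\le\theta^d.$$

On $\Omega_0$ and outside this event, (9), (10) and $\bar\lambda\ge1$ give

$$\frac{\theta^2d^2}e\le\frac{4M^2\bar\lambda}{\underline\lambda\gamma^2\sigma^2n}\,\big(\mathcal R_n+\gamma\sigma^2d\big)^2.$$

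Taking square roots proves the first assertion. For $\theta=\mathbb P(\Omega_0)/2$, the exceptional event has probability at most $1/2$ given $\Omega_0$, which proves (5). □

### A.3 Proof of Corollary 1

The upper bound is (4). For the lower bound, write the regret as a sum of $d$ coordinate regrets. Fix $i$ and condition on all $W_j$ with $j\ne i$. Subtract the known terms from each observation and multiply by $\sqrt d$. The strategy becomes a one-dimensional ZOO strategy for the kernel $\cos2\pi x$ with noise level $\sigma\sqrt d$.

By (5), its expected regret is at least $c'\sigma\sqrt{dn}-c''\sigma^2d$, with absolute constants $c',c''>0$. Dividing by $\sqrt d$ and summing over $i$ gives

$$\mathbb E[\mathcal R_n]\ge c'\sigma d\sqrt n-c''\sigma^2d^{3/2}.\qquad\square$$

## B Details of Remark 1

Let $\Omega'$ be the event of Assumptions 2 and 3, which has positive probability. If $v^\top\Lambda v=0$ for some $v\ne0$, then $f$ is almost surely constant in the direction $v$. This rules out a unique interior maximizer, so $\Lambda\succ0$.

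We next use a standard transversality argument (see Lerario and Stecconi, 2019). Fix an interior point $x_0$ and put $W=g(x_0)$. Gaussian regression gives

$$g(x)=P(x)W+h(x),\qquad P(x)=\operatorname{Cov}(g(x),W)\,\Lambda^{-1},$$

with $h$ independent of $W$. Both $P$ and $h$ are $C^1$, because almost sure convergence of jointly Gaussian variables implies convergence in $L^2$.

Since $P(x_0)=I$, the matrix $P$ is invertible near $x_0$. There $g=P\,(W-\Phi)$, where $\Phi=-P^{-1}h$. If $g$ has a zero with singular derivative in this neighborhood, then $W$ is a critical value of $\Phi$.

Sard's theorem states that the critical values of a $C^1$ map from an open subset of $\mathbb R^d$ to $\mathbb R^d$ form a null set. The vector $W$ has a density and is independent of $\Phi$, so such a zero has probability zero. Countably many of these neighborhoods cover the interior of $\mathcal X$.

Hence $-\nabla^2f(x^*)\succ0$ almost surely on $\Omega'$. By continuity, the subsets of $\Omega'$ on which (2) holds with $\mu=\rho_0=1/j$ increase to $\Omega'$, up to a null set, as $j\to\infty$. □
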